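# RANK AND FACTORIZATION IN n BY dn LINEAR COMPLEMENTARITY PROBLEMS WITH CONSISTENT DETERMINANTAL SIGNS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Kaneko and Pang treated a class of $n$ by $dn$ linear complementarity problems under two separate hypotheses: certain bordered determinants have the signs of the principal minors of a matrix $M$, and the borders factor through $M$. We ask how much of the second hypothesis is contained in the first. The answer rests on a theorem about square matrices over any field. If the rank exceeds the largest order of a nonzero principal minor, then some nonempty proper index set meets all nonzero principal minors of that order in equally many indices. In particular, a matrix whose largest nonzero principal minors are indexed by the bases of a connected matroid has the rank of that matroid. We deduce that sign consistency always forces a block triangular form. In the connected case, it forces each bordering row, or else the corresponding columns, to factor through $M$. Finally, a consistent problem with a $P_0$-matrix $M$ is solvable for every constant vector $r$ exactly when $M$ is a $Q$-matrix.

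## 1. INTRODUCTION

Let $M$ be an $n$ by $n$ matrix, $A,N^2,\dots,N^\ell$ be $m$ by $n$ matrices, and $B^2,\dots,B^\ell$ be $m$ by $m$ matrices. For an $n$-vector $r$ and $m$-vectors $a^2,\dots,a^\ell$, with $a^i>0$ when $i\ge3$, we seek $x,y^2,\dots,y^\ell\geq0$ such that

$$
\begin{aligned}
u&=r+Mx+\textstyle\sum_{i\ge2}(N^i)^Ty^i\ge0,\\
v^2&=a^2+Ax+\textstyle\sum_{i\ge2}B^iy^i\ge0,\\
v^i&=a^i-y^{i-1}\ge0\qquad(i=3,\dots,\ell),\\
u^Tx&=(v^i)^Ty^i=0\qquad(i=2,\dots,\ell).
\end{aligned}\tag{1.1}
$$

Kaneko and Pang [8] introduced this form of the $n$ by $dn$ linear complementarity problem (LCP) to study spatial equilibria with piecewise linear prices.

Their central notion is the following. Choose $\alpha\subseteq\{1,\dots,n\}$, $\beta\subseteq\{1,\dots,m\}$, and an index $i(k)\ge 2$ for each $k\in\beta$. Form the square matrix with rows $\alpha\cup\beta$ whose column $j\in\alpha$ comes from $\binom MA$ and whose column $k\in\beta$ comes from $\binom{(N^{i(k)})^T}{B^{i(k)}}$. The data are *consistent in determinantal signs*, or simply *consistent*, if this determinant always has the sign of $\det M_{\alpha\alpha}$. An empty determinant is $1$.

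By [8, Theorem 4], problem (1.1) has a unique solution for all admissible $r,a^2,\dots,a^\ell$ if and only if $M$ is a $P$-matrix and the data are consistent. To handle singular $M$, [8, Theorem 5] adds to consistency the hypotheses

$$M=E^TDE,\quad D\text{ positive definite (not necessarily symmetric)},\tag{1.2}$$

$$A=CE,\tag{1.3a}$$

$$N^i=L^iE\quad(i=2,\dots,\ell),\tag{1.3b}$$

for some matrices $E,C,L^i$. In the spatial model, $E$ is the incidence matrix of a network and $M$ is its weighted arc-arc matrix.

This paper has two aims: (i) to determine to what extent (1.3) follows from consistency, and (ii) to see what can be said about solutions without (1.3). The first leads to a basic question of matrix theory: when does knowing which principal minors vanish determine the rank?

The rank of a symmetric matrix is the largest order of a nonzero principal minor. For general matrices this fails already in order two. Loewy [9] showed that, under irreducibility and rank conditions, the *values* of the principal minors determine a matrix up to diagonal similarity and transposition. This line is continued in [2], and in [13], which uses matroid connectivity for projection matrices. Wheeler [14] studied ranks on the varieties where all principal minors of one order vanish. Our criterion uses no values and no symmetry, and we know of no earlier statement of it. Its proof uses the potentials of weighted matroid intersection [5, 7, 11]. The passage from rank to zero blocks is in the spirit of Lovász's treatment of singular matrix spaces spanned by matrices of rank one [10].

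Section 2 proves the rank theorem. Section 3 derives the structure of consistent data. Under (1.2), it finds exactly those $M$ for which consistency always forces a factorization. Section 4 treats existence and uniqueness of solutions.

## 2. PRINCIPAL MINORS AND RANK

Let $M$ be an $n$ by $n$ matrix over any field. Let $\rho$ be the largest order of a nonzero principal minor, and put

$$\mathcal B=\{\alpha:\ |\alpha|=\rho,\ \det M_{\alpha\alpha}\ne0\}.$$

**Definition 1.** A set $V\subseteq\{1,\dots,n\}$ is *balanced* if $|V\cap\alpha|$ is the same for all $\alpha\in\mathcal B$. The matrix $M$ is *split* if, for some balanced $V$, the complement of $\alpha\in\mathcal B$ meets both $V$ and the complement of $V$. Otherwise $M$ is *unsplit*.

The choice of $\alpha$ is immaterial, so these notions depend only on $\mathcal B$.

**Theorem 1.** *Let $\alpha\in\mathcal B$ have complement $\delta$, and let $\hat M=M_{\delta\delta}-M_{\delta\alpha}M_{\alpha\alpha}^{-1}M_{\alpha\delta}$. There are integers $w_1,\dots,w_n$ such that*

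(2.1) *every level set $V_c=\{j:w_j=c\}$ is balanced;*

(2.2) *for $j,j'\in\delta$, $\hat M_{jj'}\ne0$ implies $w_j>w_{j'}$.*

*Consequently $\rho\le\operatorname{rank}M\le n-|V_c\cap\delta|$ for every $c$. If $M$ is unsplit, then $\operatorname{rank}M=\rho$.*

We first prove a lemma, which is a form of the shortest-cycle argument of matroid intersection. The digraph of a matrix $H$ has an arc $j\to j'$ whenever $H_{jj'}\neq0$, loops included. Given weights $\sigma_j$, write $\sigma(\gamma)=\sum_{j\in\gamma}\sigma_j$.

**Lemma 1.** *If $\det H_{\gamma\gamma}=0$ whenever $\sigma(\gamma)>0$, then no directed cycle of $H$ has positive weight.*

*Proof.* Take a cycle of positive weight with the fewest vertices. Label its vertex set $\gamma$ by the integers modulo $t$, so that its arcs are $j\to j+1$. The cycle gives a nonzero term of $\det H_{\gamma\gamma}=0$. Hence a different permutation $\pi$ of $\gamma$ also gives a nonzero term.

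Let $R=\{j:\pi(j)\ne j+1\}$, which is nonempty. For $j\in R$, the proper cyclic interval $\gamma_j=\{\pi(j),\pi(j)+1,\dots,j\}$ carries a directed cycle. One of these intervals ends at $j$ exactly when $j\in R$. One begins at $j+1$ under the same condition. Thus all vertices lie in the same number $\mu\ge1$ of intervals, and

$$\sum_{j\in R}\sigma(\gamma_j)=\mu\,\sigma(\gamma)>0.$$

Some $\gamma_j$ is therefore a shorter cycle of positive weight, a contradiction. ∎

*Proof of Theorem 1.* Let $H$ be the principal pivotal transform of $M$ on $\alpha$. Then $H_{\delta\delta}=\hat M$, and Tucker's formula [3] states that

$$\det H_{\gamma\gamma}=\det M_{\alpha\triangle\gamma,\,\alpha\triangle\gamma}\big/\det M_{\alpha\alpha}.$$

Put $\sigma_j=1$ on $\delta$ and $\sigma_j=-1$ on $\alpha$. Since $|\alpha\triangle\gamma|=\rho+\sigma(\gamma)$, Lemma 1 applies. Let $h_j$ be the largest weight of a walk starting at $j$, with its initial vertex not counted. This is a finite integer, and

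$$H_{jj'}\ne0\ \Longrightarrow\ h_j\ge h_{j'}+\sigma_{j'}.\tag{2.3}$$

Define $w_j=h_j$ on $\delta$ and $w_j=h_j-1$ on $\alpha$. Then (2.2) follows from (2.3).

To prove (2.1), take $\alpha'\in\mathcal B$ and let $\gamma=\alpha\triangle\alpha'$. Then $\sigma(\gamma)=0$ and $\det H_{\gamma\gamma}\ne0$. Choose a permutation $\pi$ of $\gamma$ with all $H_{j\pi(j)}\ne0$. Summing (2.3) over these arcs shows that equality holds on each of them. So the lists $(h_j)_{j\in\gamma}$ and $(h_j+\sigma_j)_{j\in\gamma}$ agree up to order.

Let $p_c=|\gamma\cap\delta\cap V_c|$ and $q_c=|\gamma\cap\alpha\cap V_c|$. Counting the value $c$ in the two lists gives

$$p_c+q_{c-1}=p_{c-1}+q_c.$$

Thus $p_c-q_c$ is independent of $c$. It vanishes for large $c$, and hence for all $c$. This says that $|\alpha'\cap V_c|=|\alpha\cap V_c|$.

Finally, $\operatorname{rank}M=\rho+\operatorname{rank}\hat M$. By (2.2), $\hat M$ vanishes on the rows with $w_j\le c$ and the columns with $w_j\ge c$. These rows and columns number $|\delta|+|V_c\cap\delta|$ in all, so $\operatorname{rank}\hat M\le|\delta|-|V_c\cap\delta|$. If $M$ is unsplit, then $\delta$ lies in one level set and $\hat M=0$. ∎

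Suppose that $\mathcal B$ is the family of bases of a matroid. The balanced sets are then the unions of its connected components [12]. Hence $M$ is unsplit exactly when at most one component contains a circuit. For the matroid of a network, this means that all cycles lie in one block.

**Corollary 1.** *Let $\mathcal B$ be the family of bases of a matroid, and let $\nu$ be the largest nullity of a component. Then*

$$\rho\le\operatorname{rank}M\le n-\nu .$$

*If the matroid is representable over the reals, then every integer in this range is the rank of a matrix whose principal minors are positive on the independent sets and zero on all others.*

*Proof.* Each component lies in a level set, which gives the bound.

For the second assertion, order the components by nullity, $\nu=\nu_1\ge\nu_2\ge\cdots$, and fix a basis. Begin with a block diagonal matrix whose blocks are Gram matrices of representations of the components. In block $(c,c+1)$, place $\mu_c\le\nu_{c+1}$ ones in distinct nonbasic rows and distinct nonbasic columns. The matrix is block triangular, so no principal minor changes. The Schur complement of the basis consists of the added ones, so the rank is $\rho+\sum_c\mu_c$. This takes every value from $\rho$ to $n-\nu_1$. ∎

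For example, every matrix whose largest nonzero principal minors are indexed by the spanning trees of a 2-connected graph on $m$ nodes has rank $m-1$. Example 3 below shows that neither its rows nor its columns need have the dependence relations of the graph.

## 3. THE STRUCTURE OF CONSISTENT DATA

**Notations.** From now on all matrices are real. Set $N^1=0$ and $B^1=I$. Let $\Theta$ be the polytope of all tuples $\theta=(\theta^1,\dots,\theta^\ell)$ of nonnegative diagonal $m$ by $m$ matrices with sum $I$. Put

$$N(\theta)=\sum_i\theta^iN^i,\qquad B(\theta)=\sum_iB^i\theta^i,\qquad G(\theta)=\begin{pmatrix}M&N(\theta)^T\\A&B(\theta)\end{pmatrix}.$$

Let $G_\alpha(\theta)$ be the principal submatrix on $\alpha$ and all $m$ bordering indices.

A vertex of $\Theta$ assigns a piece $i(k)$ to each $k$, and piece $1$ gives a unit column. So the determinants in the definition of consistency are the values of $\det G_\alpha(\theta)$ at the vertices. By multilinearity in the columns, consistency means that

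$$\operatorname{sgn}\det G_\alpha(\theta)=\operatorname{sgn}\det M_{\alpha\alpha}\quad\text{for all }\alpha\text{ and all }\theta\in\Theta.\tag{3.1}$$

Equivalently, $\det B(\theta)>0$ on $\Theta$, and all the matrices

$$J(\theta)=M-N(\theta)^TB(\theta)^{-1}A$$

have the same principal minor signs as $M$.

Fix $\alpha\in\mathcal B$ with complement $\delta$. Eliminating $M_{\alpha\alpha}$ produces $\hat M$ and

$$
\begin{aligned}
\hat A&=A_{\cdot\delta}-A_{\cdot\alpha}M_{\alpha\alpha}^{-1}M_{\alpha\delta},\\
(\hat N^i)^T&=(N^i_{\cdot\delta})^T-M_{\delta\alpha}M_{\alpha\alpha}^{-1}(N^i_{\cdot\alpha})^T,\\
\hat B^i&=B^i-A_{\cdot\alpha}M_{\alpha\alpha}^{-1}(N^i_{\cdot\alpha})^T.
\end{aligned}
$$

Let $\Gamma$ be the digraph on $\{1,\dots,m\}$ with an arc $k\to k'$, for $k\neq k'$, whenever $\hat B^i_{k'k}\ne0$ for some $i$.

Our first result makes no assumption on $M$.

**Theorem 2.** *If the data are consistent, there are integers $w_1,\dots,w_n$ with balanced level sets, and integers $\omega_1,\dots,\omega_m$, such that for all $j,j'\in\delta$ and all $k,k',i$,*

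$$
\begin{aligned}
\hat M_{j'j}\ne0&\Rightarrow w_{j'}>w_j,&\qquad \hat N^i_{kj}\ne0&\Rightarrow w_j>\omega_k,\\
\hat A_{kj}\ne0&\Rightarrow\omega_k\ge w_j,&\hat B^i_{k'k}\ne0&\Rightarrow\omega_{k'}\ge\omega_k.
\end{aligned}
$$

*Proof.* Define $\hat N(\theta)$ and $\hat B(\theta)$ from the hatted matrices as above. By (3.1), $\det\hat B(\theta)>0$. By the quotient formula for Schur complements, the complement of $J(\theta)_{\alpha\alpha}$ in $J(\theta)$ is

$$\hat J(\theta)=\hat M-\hat N(\theta)^T\hat B(\theta)^{-1}\hat A.$$

Its entries are rational functions on the convex set $\Theta$. Choose $\theta^*$ at which every entry that is not identically zero is nonzero. The matrix $J(\theta^*)$ has the same family $\mathcal B$ as $M$. Applying Theorem 1 to it gives $w$ with balanced level sets such that

$$w_{j'}\le w_j\ \Longrightarrow\ \hat J(\theta)_{j'j}=0\quad\text{for all }\theta\in\Theta.\tag{3.2}$$

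Taking $\theta^1=I$ proves the assertion about $\hat M$.

Put $U_j=\{k:\hat A_{kj}\ne0\}$ and $W_j=\{k:\hat N^i_{kj}\ne0\text{ for some }i\}$. We claim that if $w_{j'}\le w_j$, then $\Gamma$ has no path from $U_j$ to $W_{j'}$, including paths with a single vertex.

Suppose otherwise, and let $\beta=(k_1,\dots,k_t)$ be a shortest such path. Choose a vertex $\theta$ of $\Theta$ as follows:

- for $p<t$, give $k_p$ a piece that produces the arc $k_p\to k_{p+1}$;
- give $k_t$ a piece $i$ with $\hat N^i_{k_tj'}\ne0$;
- give all other indices piece $1$.

Outside $\beta$, the columns of $\hat B(\theta)$ are unit vectors and the rows of $\hat N(\theta)$ vanish. In particular, $K=\hat B(\theta)_{\beta\beta}$ is nonsingular. By minimality, the path meets $U_j$ only in $k_1$ and $W_{j'}$ only in $k_t$. Since $\hat M_{j'j}=0$, we obtain

$$\hat J(\theta)_{j'j}=-\hat N^i_{k_tj'}\,(K^{-1})_{t1}\,\hat A_{k_1j}.$$

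Minimality also gives $K_{qp}=0$ for $q>p+1$. Hence

$$(K^{-1})_{t1}=\pm\frac{K_{21}K_{32}\cdots K_{t,t-1}}{\det K}\ne0.$$

This contradicts (3.2), and the claim follows.

Let $\omega_k$ be the largest $w_j$, $j\in\delta$, such that $k$ can be reached from $U_j$. If there is no such $j$, put $\omega_k=\min_jw_j-1$. The assertions about $\hat A$ and $\hat B^i$ hold by construction, and the one about $\hat N^i$ is the claim. ∎

When $M$ is unsplit, this triangular form becomes a factorization.

**Theorem 3.** *Suppose that $M$ is unsplit and the data are consistent. Then there are a partition $\{1,\dots,m\}=S\cup T$ and matrices $X,Y^2,\dots,Y^\ell$ such that*

$$A_{S\cdot}=XM,\qquad(N^i_{T\cdot})^T=MY^i,\qquad B^i_{ST}=XMY^i\qquad(i=2,\dots,\ell).\tag{3.3}$$

*If $\Gamma$ is strongly connected, and in particular if $m=1$, one of $S$ and $T$ is empty.*

*Proof.* Since $M$ is unsplit, $w$ has a constant value $c$ on $\delta$; if $\delta$ is empty, take any $c$. Let $T=\{k:\omega_k\ge c\}$, and let $S$ be its complement. Theorem 2 gives

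$$\hat A_{S\cdot}=0,\qquad \hat N^i_{T\cdot}=0,\qquad \hat B^i_{ST}=0.$$

These are the equations (3.3) with

$$X_{\cdot\alpha}=A_{S\alpha}M_{\alpha\alpha}^{-1},\quad X_{\cdot\delta}=0,\qquad Y^i_{\alpha\cdot}=M_{\alpha\alpha}^{-1}(N^i_{T\alpha})^T,\quad Y^i_{\delta\cdot}=0.$$

If $\Gamma$ is strongly connected, then $\omega$ is constant. ∎

Now assume (1.2). Then $\det M_{\alpha\alpha}$ is positive when the columns $E_{\cdot\alpha}$ are independent, and zero otherwise. Moreover, $M$, $M^T$ and $E$ have the same kernel. Thus Theorem 3 says that the rows in $S$ satisfy (1.3a) and the rows in $T$ satisfy (1.3b).

**Corollary 2.** *Assume (1.2), that at most one component of the column matroid of $E$ contains a circuit, and that $\Gamma$ is strongly connected. Then the data are consistent if and only if*

(i) *at least one of (1.3a) and (1.3b) holds, and*

(ii) *$\det G_\alpha(\theta)>0$ for every vertex $\theta$ and every $\alpha$ with $E_{\cdot\alpha}$ independent.*

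*Proof.* Necessity follows from Theorem 3. Conversely, let $Ez=0$, with $z\ne0$ supported in $\alpha$. Then $(z_\alpha,0)$ is a right null vector of $G_\alpha(\theta)$ under (1.3a), and a left null vector under (1.3b). ∎

The following examples apply the corollary and show that neither connectivity hypothesis can be omitted.

**Example 1:** In the spatial model of [8],

$$A=E,\qquad M=E^TD^1E,\qquad B^i=I,\qquad N^i=(D^1-D^i)E,$$

where $D^i$ is the positive diagonal matrix of price slopes on piece $i$. Suppose that the network is 2-connected. Let $h$ be the vector of diagonal entries of $(D^1)^{-1}$. For a spanning tree $\alpha$,

$$E_{\cdot\alpha}M_{\alpha\alpha}^{-1}E_{\cdot\alpha}^T=(D^1)^{-1}-hh^T\big/\textstyle\sum_kh_k,$$

because both sides annihilate the vector of ones and send $D^1E_{\cdot\alpha}$ to $E_{\cdot\alpha}$. For $k'\ne k$, the entry $\hat B^i_{k'k}$ is therefore a nonzero multiple of $D^1_{kk}-D^i_{kk}$.

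If every region has at least two different slopes, then $\Gamma$ is complete, and it stays complete under small changes of $A,N^i,B^i$. So every consistent problem with this $M$ and sufficiently close borders satisfies (1.3a) or (1.3b).

**Example 2:** Assume (1.2), and let $e$ and $f$ belong to circuits in different components. Take $m=1$, $\ell=2$, $B^2=1$, $A=I_{e\cdot}$ and $N^2=-\varepsilon I_{f\cdot}$. Then $J(\theta)$ differs from $M$ only in the entry $(f,e)$.

Every circuit avoids $e$ or avoids $f$, so its columns or its rows remain dependent. Thus the data are consistent for small $\varepsilon>0$. Neither $I_{e\cdot}$ nor $I_{f\cdot}$ is in the row space of $E$, so (3.3) fails. Therefore, *under (1.2), all consistent borderings of $M$ satisfy (3.3) if and only if $M$ is unsplit.*

**Example 3:** Let $M=E^TE$ for a 2-connected network, and let $e,f$ be arcs without a common end. Take $m=\ell=2$, $B^2=I$, and

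$$A=\binom{I_{e\cdot}}{M_{e\cdot}},\qquad(N^2)^T=-\varepsilon\,(M_{\cdot f},\ I_{\cdot f}).$$

Put $Z=I_{\cdot f}I_{e\cdot}$. Since $M_{ef}=0$, each $J(\theta)$ has the form $(I+t_2Z)M(I+t_1Z)$ with $0\le t_1,t_2\le\varepsilon$.

If a cycle avoids $e$ or contains $f$, its columns in $J(\theta)$ are dependent. If it avoids $f$, its rows are dependent. So the data are consistent for small $\varepsilon>0$. Here (3.3) holds with $T=\{1\}$ and $S=\{2\}$, while both (1.3a) and (1.3b) fail.

On a complete network with $t_1,t_2>0$, a triangle through $e$ has independent columns in $J(\theta)$, and a triangle through $f$ has independent rows. The determinantal signs thus preserve the rank, but need not preserve either the row matroid or the column matroid.

## 4. EXISTENCE AND UNIQUENESS OF SOLUTIONS

Throughout this section the data are consistent and $M$ is a $P_0$-matrix. Recall that $K$ is a *$Q$-matrix* if the ordinary LCP with matrix $K$ is solvable for every constant vector. It is an *$R_0$-matrix* if the LCP with constant vector zero has only the zero solution. We use the following known facts [3].

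- A $P_0$-matrix is $Q$ if and only if it is $R_0$ (Aganagić and Cottle [1]).
- If $K$ is $P$ and $z_j(Kz)_j\le0$ for all $j$, then $z=0$.
- If $K$ is $P_0$, no $z\neq0$ has $z_j(Kz)_j<0$ throughout its support. Also, some nonzero $z\ge0$ has $Kz\ge0$.

### 4.1 Elimination of the bordering variables

Put $c^i=a^2+\dots+a^{i+1}$ for $1\le i<\ell$. For $s\in\mathbb R^m$ define

$$y^1(s)=\min(s,c^1),\qquad y^\ell(s)=s-\min(s,c^{\ell-1}),$$

$$y^i(s)=\min(s,c^i)-\min(s,c^{i-1})\qquad(1<i<\ell).$$

With $y^1=a^2-v^2$, the conditions on $y^i$ and $v^i$ in (1.1) say precisely that $y^i=y^i(s)$ for some $s$ satisfying

$$Ax+\textstyle\sum_{i\ge1}B^iy^i(s)=0.\tag{4.1}$$

Each component $y_k^i$ is nondecreasing in $s_k$, and these components sum to $s_k$. So for any $s,s'$ there is $\theta\in\Theta$ with $y^i(s)-y^i(s')=\theta^i(s-s')$ for all $i$. The matrices $B(\theta)$ form a compact set of nonsingular matrices. Hence $s\mapsto\sum_iB^iy^i(s)$ is injective and proper, and by invariance of domain it is a homeomorphism.

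Thus (4.1) defines a continuous function $s(x)$. Set $F(x)=Mx+\sum_i(N^i)^Ty^i(s(x))$. Problem (1.1) becomes

$$x\ge0,\qquad u=r+F(x)\ge0,\qquad x^Tu=0,\tag{4.2}$$

and for any $x,x'$,

$$F(x)-F(x')=J(\theta)(x-x')\quad\text{for some }\theta\in\Theta.\tag{4.3}$$

The definition of $F$, and (4.3), remain valid when we require only $a^i\ge0$ for $i\ge3$. The set of such $(r,a)$ for which (4.2) is solvable is a projection of a finite union of polyhedra. It is therefore closed.

**Lemma 2.** *If (1.1) has no solution, there are $\theta\in\Theta$ and a nonzero $\bar x\ge0$ with $J(\theta)\bar x\ge0$ and $\bar x^TJ(\theta)\bar x=0$. They can be chosen so that, for some $\varepsilon>0$ and $x\ge0$, the vector $r+F(x)+\varepsilon x$ vanishes on the support of $\bar x$.*

*Proof.* Replacing $M$ by $M+\varepsilon I$ makes every $J(\theta)$ a $P$-matrix. By [8, Theorem 4], the new problem has a solution $x_\varepsilon$. A finite limit point as $\varepsilon\to0$ would solve (4.2), so $\|x_\varepsilon\|\to\infty$.

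Write $F(x_\varepsilon)=F(0)+J(\theta_\varepsilon)x_\varepsilon$. Take a subsequence along which $\theta_\varepsilon\to\theta$ and $x_\varepsilon/\|x_\varepsilon\|\to\bar x$. Dividing the slack vector by $\|x_\varepsilon\|$ gives the first assertion. The second holds because $x_\varepsilon$ is eventually positive on the support of $\bar x$. ∎

### 4.2 Solvability for all constant vectors

The next theorem needs no factorization and no connectivity.

**Theorem 4.** *Let $M$ be a $P_0$-matrix, let the data be consistent, and fix $a^2,\dots,a^\ell$. Then (1.1) has a solution for every $r$ if and only if $M$ is a $Q$-matrix.*

Under (1.2), the condition is that $Ez=0$ has no nonzero solution $z\ge0$. For a network, this means that there is no directed cycle.

**Lemma 3.** *In a connected set of $P_0$-matrices with the same principal minor signs, either all members are $R_0$ or none is.*

*Proof.* The $R_0$ property is open, so it suffices to show that it is closed in the given set. Let $K_\nu\to K$ within the set, with each $K_\nu$ being $R_0$ and hence $Q$.

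The nondegenerate complementary cones of $K_\nu$ cover the whole space, because their union is closed and the degenerate cones lie in finitely many hyperplanes. Fix a vector $q$. Along a subsequence, $q$ lies in the nondegenerate cone with one fixed index set. That cone is also nondegenerate for $K$, so the corresponding basic solutions converge to a solution for $K$. Hence $K$ is $Q$, and therefore $R_0$. ∎

*Proof of Theorem 4.* If $M$ is $Q$, Lemma 3 shows that every $J(\theta)$ is $R_0$. Lemma 2 then gives a solution for every $r$.

Suppose that $M$ is not $Q$, and hence not $R_0$. Consider the matrices $G(\theta)$ with $\theta^1=(1-t)I$ and $\theta^\ell=tI$, for $0\le t\le1$. By (3.1), their principal minor on $\alpha\cup\beta$ has the sign of $\det M_{\alpha\alpha}$. The matrix at $t=0$ is not $R_0$: extend a nonzero homogeneous solution $x$ for $M$ by $y=\max(0,-Ax)$. By Lemma 3, the matrix at $t=1$ is not $R_0$ either.

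Let $(\bar x,\bar y)\neq0$ solve its homogeneous LCP, with slacks $(\bar u,\bar v)$. Write $F_0$ for the function $F$ with all $a^i=0$. Then $s=\bar y-\bar v$ solves (4.1) for these data, so $F_0(\bar x)=\bar u$. Also $\bar x\ne0$, since otherwise $s=0$ and $\bar y=0$.

Assume now that (1.1) is solvable for every $r$. By homogeneity this remains true when $a$ is multiplied by any positive scalar. By closedness, (4.2) is then solvable for every $r$ with $F_0$ in place of $F$.

Take $r_j=-1$ on the support of $\bar x$ and $r_j=1$ elsewhere, and let $(x,u)$ be a solution. Choose $\lambda>0$ so large that $z=x-\lambda\bar x$ is negative on that support. By (4.3), for some $\theta$,

$$J(\theta)z=F_0(x)-F_0(\lambda\bar x)=u-r-\lambda\bar u.$$

On the support of $\bar x$, the right side is positive. At any other index with $z_j\ne0$, we have $z_j=x_j>0$ and $u_j=0$, so the right side is negative. Thus $z_j(J(\theta)z)_j<0$ throughout the support of $z$. This is impossible for a $P_0$-matrix. ∎

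### 4.3 One-sided factorizations

Corollary 2 produces one half of (1.3). Each half has its own consequence. The arguments extend the classical ones for adequate matrices [4, 6].

**Theorem 5.** *Assume (1.2) and consistency.*

(a) *If (1.3b) holds, then (1.1) is solvable if and only if the system $r+Mx\ge0$, $x\ge0$ is feasible.*

(b) *If (1.3a) holds, then all solutions of (1.1) have the same $Ex$, $u$ and $y^2,\dots,y^\ell$.*

**Lemma 4.** *Let $K$ have the principal minor signs of $E^TE$, and let $\ker E\subseteq\ker K$. If $z_j(Kz)_j\le0$ for all $j$, then $Ez=0$.*

*Proof.* Among the vectors $z'$ with $Ez'=Ez$ and $\operatorname{sgn}z'_j\in\{0,\operatorname{sgn}z_j\}$ for all $j$, choose one with minimal support $\gamma$. The columns $E_{\cdot\gamma}$ are independent, so $K_{\gamma\gamma}$ is a $P$-matrix. Since $Kz'=Kz$, we have $z'_j(Kz')_j\le0$ for all $j$. Hence $z'=0$. ∎

*Proof of Theorem 5.* (b) The difference $z$ of two solutions satisfies $z_j(J(\theta)z)_j\le0$ for some $\theta$ and all $j$, by (4.3). Lemma 4 gives $Ez=0$. Thus $Az=Mz=0$, and the two solutions have the same $s$, $y^i$ and $u$.

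(a) For $z\ge0$, the inequality $M^Tz\le0$ is equivalent to $Ez=0$, by (1.2). By Farkas' lemma, the linear system is therefore feasible if and only if

$$r^Tz\ge0\quad\text{whenever }z\ge0\text{ and }Ez=0.\tag{4.4}$$

By (1.3b), $Ez=0$ implies $z^TF(x)=0$ and $J(\theta)^Tz=0$. So (4.4) is necessary for solvability.

For sufficiency, closedness allows us to increase all entries of $r$ slightly. We may thus assume that (4.4) is strict for $z\ne0$. Suppose there is no solution, and take $\theta,\bar x,\varepsilon,x$ from Lemma 2. Let $\gamma$ be the support of $\bar x$ and $K=J(\theta)_{\gamma\gamma}$, so that $K\bar x_\gamma=0$.

As $K^T$ is $P_0$, there is a nonzero $z\ge0$ supported in $\gamma$ with $K^Tz_\gamma\ge0$. Multiplying by $\bar x_\gamma>0$ shows that $K^Tz_\gamma=0$. Lemma 4, applied to $J(\theta)^T$, gives $Ez=0$. But then

$$0=z^T(r+F(x)+\varepsilon x)=z^Tr+\varepsilon z^Tx>0,$$

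a contradiction. ∎

**Corollary 3.** *Under the hypotheses of Corollary 2, consistency implies that at least one of the two conclusions of Theorem 5 holds for all $r$.*

**Example 4:** Neither half of (1.3) gives the conclusion of the other. Let $E=(1,-1)$, $D=1$, $m=1$, $\ell=2$, $B^2=1$ and $a^2=0$. Both choices below are consistent.

First take $A=E$, $N^2=(0,-\tfrac12)$ and $r=(1,-1)^T$. The linear system is solved by $x=(0,1)^T$. With $t=x_1-x_2$, however, (1.1) requires both $1+t\ge0$ and $-1-t-\tfrac12\max(0,-t)\ge0$, which is impossible.

Next take $A=(-1,0)$, $N^2=E$ and $r=0$. Then $x=(t,2t)^T$ and $y^2=t$ is a solution for every $t\ge0$.

We close with the limits of these results. They concern structure and solvability, and we make no claim about the pivoting algorithm of [8] when (1.3) fails. For mixed factorizations such as Example 3, Theorem 4 decides whether every $r$ admits a solution. When the answer is negative, we have not described the set of those $r$ that do.
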